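\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\toP}{\overset{P}{\longrightarrow}}
\newcommand{\toD}{\overset{\mathcal D}{\longrightarrow}}
\newcommand{\bq}{\mathbf q}
\newcommand{\hq}{\hat{\mathbf q}}
\newcommand{\bs}{\mathbf s}
\newcommand{\bp}{\mathbf p}
\newcommand{\ba}{\mathbf a}
\newcommand{\bN}{\mathbf N}
\newcommand{\bV}{\mathbf V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\Aobs}{\mathbf A_{\mathrm{obs}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\title{A Coupling Proof of the Fiducial Bernstein-von Mises Theorem for Partially Identified Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

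\begin{document}
\maketitle

\begin{abstract}
Fiducial inference quantifies the uncertainty in bounds on a partially identified treatment effect without a prior. Cui and Hannig justified the method by a Bernstein-von Mises theorem, which they derive from two Gaussian limits, one for the data and one for the fiducial distribution. This paper gives a proof that needs only the first. A single uniform sample generates both the fiducial draw and an independent replicate of the data. By Chebyshev's inequality, the deviation of the draw from the estimate equals, to first order, minus the sampling error of the replicate. The theorem then follows from the definition of the derivative. The proof covers fixed and random group sizes, allows cells of probability zero, and requires differentiability of the bound only at the true parameter.
\end{abstract}

\noindent {\bf keywords:} Bahadur Representation, Bernstein-von Mises Theorem, Coupling, Fiducial Inference, Partial Identification

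\section{Introduction}

The fiducial argument of \citet{Fisher1930} turns a description of how the data were generated into a distribution for the unknown parameter; see \citet{Hannig2009} and \citet{Hannig2016} for its modern form. With discrete data, a draw from the generalized fiducial distribution (GFD) is a set of parameter values. For multinomial counts, the construction of \citet{Lawrence2024} gives a small simplex whose position and size follow a Dirichlet law.

Many causal estimands are determined by the observable probabilities only up to an interval \citep{Manski1990,Balke1997}. Inference on the endpoints can proceed by mapping a distribution for those probabilities through the bounds, as \citet{Kline2016} do with a posterior. \citet{Cui2025} develop a fiducial method for instrumental variable (IV) and mediation models, in which the estimand is optimized over all latent distributions compatible with a draw. Their main result is a Bernstein-von Mises theorem: the fiducial law of a bound, centered at the plug-in estimate, has the same normal limit as the sampling error of that estimate.

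Existing arguments reach such a conclusion through a separate Gaussian approximation of the Dirichlet law. \citet{Cui2025} prove a conditional central limit theorem for gamma variables, pass it through the normalizing map by a Taylor expansion, and use subsequences to obtain convergence in probability. They then invoke their theorem on the acceptance rate and a further delta method, whose calculations are omitted. For linear functionals, the shortest route known to us uses exponential weights and a conditional Lindeberg theorem \citep[Section~2.1]{Ray2021}; for nonlinear ones it is followed by a conditional delta method \citep[Chapter~23]{Vaart1998}. Strong approximation \citep{Lo1987,Ray2021} and Stein's method \citep{Fischer2022,Rosa2026} take more work and give rates of convergence.

In this paper, we compare the fiducial draw with a second data set. Write $\bq$ for the true cell probabilities and $\hq$ for the observed frequencies. We construct an independent copy $\hq'$ of $\hq$ such that every point $\bs$ of the fiducial set satisfies
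\[
 \bs-\hq=-(\hq'-\bq)+o_P(n^{-1/2}).
\]
This simplifies the proof in three ways. First, no limit theorem for Dirichlet or gamma variables is needed, and no two variances have to be matched, because the fiducial error is itself a sampling error. Second, the leading term on the right is independent of the data. All estimates can therefore be made unconditionally, without almost sure versions, subsequences, or a conditional delta method. Third, the relation is uniform over the fiducial set, so it also handles the optimization and the acceptance step.

The ingredients are classical. Uniform spacings generate the Bayesian bootstrap of \citet{Rubin1981}, and uniform order statistics describe the multinomial GFD of \citet{Hannig2009}. Our coupling estimate is the representation of \citet{Bahadur1966} at a random index. Its order goes back to \citet{Kiefer1967}; \citet{Ghosh1971} gave a short proof of a weak form, and \citet{Duttweiler1973} computed the mean square error for uniform samples. We prove the version we need. The closest idea is that of \citet{Lo1987}, who uses the Koml\'os-Major-Tusn\'ady construction to couple Dirichlet posteriors with a Gaussian process independent of the data. Our contribution is to observe that a replicate of the data serves the same purpose here, and that this coupling requires only a mean and a variance.

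Section~\ref{sec:frame} recalls the procedure, and Section~\ref{sec:theory} states the results, numbered as their counterparts in \citet{Cui2025}. Section~\ref{sec:iv} considers the IV model, and Section~\ref{sec:discuss} contains closing remarks. Complete proofs are in the Supplementary Material, of which only Sections~\ref{app:lemma} and~\ref{app:bvm} are needed for the main theorem.

\section{The fiducial framework}\label{sec:frame}

\subsection{Preliminaries}

The model and the procedure in this section are those of \citet{Cui2025}. Each individual has a binary instrument or exposure $C$, a binary treatment or mediator $D$, and a binary outcome $Y$. Put $q_{cdy}=P(D=d,Y=y\mid C=c)$, so that $\bq=(\bq_0,\bq_1)$ lies in $\Theta=\Delta^3\times\Delta^3$, where $\Delta^{l-1}$ is the probability simplex in $\mathbb R^l$. The counts $\bN_c\sim\text{Multinomial}(n_c,\bq_c)$, $c=0,1$, are independent. We write $n=n_0+n_1$ and $\hq=(\bN_0/n_0,\bN_1/n_1)$.

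The causal assumptions confine the vector $\bp$ of latent stratum probabilities to a compact set $\cP$. A known matrix $\Aobs$ maps $\cP$ into $\Theta$, and the image $\cF=\Aobs\cP$ consists of the observable distributions allowed by the model. For a Borel estimand $f(\bp)$, the sharp lower bound is
\[
 g(\bs)=\inf\{f(\bp):\bp\in\cP,\ \Aobs\bp=\bs\},\qquad \bs\in\cF.
\]
In the applications, $\cP$ is defined by linear and quadratic constraints and $f$ is linear or linear-fractional, but we use neither fact. Upper bounds are obtained by changing the sign of $f$.

\subsection{GFD for the bounds}

Given the data, the sampler proposes independent vectors $(V_c^*,\bV_c^*)\sim\text{Dirichlet}(1,\bN_c)$, $c=0,1$. Here $V_c^*$ is a scalar, $\bV_c^*\in\mathbb R^4$, and a zero parameter gives a zero coordinate. With $\bV^*=(\bV_0^*,\bV_1^*)$, the fiducial set is
\[
 \cS=\{\bs\in\Theta:\bs\ge\bV^*\text{ coordinatewise}\}.
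\]
The proposal is accepted on the event $\cA=\{\cS\cap\cF\ne\emptyset\}$. The fiducial draw of the lower bound is then
\begin{equation}\label{eq:G}
 G^*=\inf\{f(\bp):\bp\in\cP,\ \Aobs\bp\ge\bV^*\}=\inf_{\bs\in\cS\cap\cF}g(\bs),
\end{equation}
where the second equality groups the feasible $\bp$ by the value of $\bs=\Aobs\bp$.

\subsection{Estimands involving the distribution of $C$}\label{sec:rho}

Suppose now that the estimand $f(\rho,\bp)$ also depends on $\rho=P(C=1)\in(0,1)$. Let $\psi(\rho,\bq)=((1-\rho)\bq_0,\rho\bq_1)$. The eight counts form one vector $\bN\sim\text{Multinomial}(n,\psi(\rho,\bq))$, and $n_0,n_1$ are random. The sampler proposes $(\bar V^*,\bar\bV^*)\sim\text{Dirichlet}(1,\bN)$ and accepts when $\bar\cS=\{\bs\in\Delta^7:\bs\ge\bar\bV^*\}$ meets $\bar\cF=\psi((0,1)\times\cF)$.

Define $g(\tilde\rho,\cdot)$ from $f(\tilde\rho,\cdot)$ as above. Since $\psi$ is one-to-one on $(0,1)\times\Theta$, the same grouping gives
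\begin{equation}\label{eq:Gbar}
 \bar G^*=\inf\{f(\tilde\rho,\bp):\tilde\rho\in(0,1),\ \bp\in\cP,\ \psi(\tilde\rho,\Aobs\bp)\ge\bar\bV^*\}
 =\inf_{\bs\in\bar\cS\cap\bar\cF}g(\psi^{-1}(\bs)).
\end{equation}

\section{Bernstein-von Mises theorems}\label{sec:theory}

The symbols $P$, $O_P$ and $o_P$ refer to the joint law of the data and one proposal, while $P^*$ denotes probability with the data held fixed. The L\'evy-Prokhorov distance between laws on the line is
\[
 \nu(\mu,\mu')=\inf\{\epsilon>0:\mu(H)\le\mu'(H^\epsilon)+\epsilon\text{ for all Borel }H\},
\]
where $H^\epsilon$ is the open $\epsilon$-neighborhood of $H$. It is a metric, and it metrizes weak convergence \citep[Section~11.3]{Dudley2002}. We write $X^*\toD\mu$ \emph{in probability} if the distance between $\mu$ and the $P^*$-law of $X^*$, given acceptance, tends to zero in probability. Quantities may be defined arbitrarily on events whose probability tends to zero.

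Interiors, boundaries and derivatives are relative to $\Theta$. In particular, $\bq\in\cF^\circ$ may have zero coordinates, and $g$ has gradient $\ba$ at such a point if $g(\bs)=g(\bq)+\ba^\top(\bs-\bq)+o(\|\bs-\bq\|)$ as $\bs\to\bq$ within $\Theta$.

We begin with the coupling.

\begin{lemma}\label{lm:couple}
Fix $\bq\in\Delta^{l-1}$ and let $\bN\sim\text{Multinomial}(n,\bq)$. One can jointly construct an independent copy $\bN'$ of $\bN$ and a vector $(V_0^*,\ldots,V_l^*)$ whose law given $\bN$ is Dirichlet$(1,\bN)$, so that, as $n\to\infty$,
\[
 \sup_{\bs\in\cS}\Big\|\bs-\bq-\frac{\bN-\bN'}{n}\Big\|=O_P(n^{-3/4}),
\]
where $\cS=\{\bs\in\Delta^{l-1}:s_j\ge V_j^*,\ j=1,\ldots,l\}$.
\end{lemma}

Return to two groups, with $n_c/n\to\lambda_c\in(0,1)$. Applying the lemma independently in each group gives an independent copy $\hq'$ of $\hq$ with
\begin{equation}\label{eq:couple}
 \sup_{\bs\in\cS}\|\bs-\bq-(\hq-\hq')\|=o_P(n^{-1/2}).
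\end{equation}
For $\ba\in\mathbb R^8$, put
\[
 Z_n=\sqrt n\,\ba^\top(\hq-\bq),\qquad Z_n'=\sqrt n\,\ba^\top(\hq'-\bq).
\]
The statistic $\ba^\top\hq$ is the sum of two independent sample means. The classical central limit theorem therefore shows that $Z_n$, and hence $Z_n'$, converges to $N(0,\sigma^2(\ba))$, where
\begin{equation}\label{eq:var}
 \sigma^2(\ba)=\sum_{c=0}^1\frac{w_c(\ba)}{\lambda_c},\qquad
 w_c(\ba)=\sum_{d,y}a_{cdy}^2q_{cdy}-\Big(\sum_{d,y}a_{cdy}q_{cdy}\Big)^2.
\end{equation}

The first consequence concerns the acceptance probability. It is not used in the proof of the main theorem.

\begin{theorem}\label{thm:accept}
Let $n_0,n_1\to\infty$.
\begin{enumerate}
\item If $\bq\in\cF^\circ$, then $P^*(\cA)\toP1$.
\item If $\bq\in(\Theta\setminus\cF)^\circ$, then $P^*(\cA)\toP0$.
\item Let $\bq\in\partial\cF$ and $n_c/n\to\lambda_c\in(0,1)$. Suppose that some $\ba$ with $\sigma^2(\ba)>0$ satisfies $\ba^\top(\bs-\bq)\le0$ for all $\bs\in\cF$. Then $\liminf P\{P^*(\cA)\le u\}\ge u$ for every $u\in(0,1)$.
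\end{enumerate}
\end{theorem}

The vector required in part~3 exists if $\cF$ is convex and all $q_{cdy}$ are positive. Indeed, a hyperplane supporting $\cF$ at $\bq$ within the affine hull of $\Theta$ has a nonzero normal whose coordinates sum to zero in each group. This normal is nonconstant in some group, so its variance is positive. \citet{Cui2025} use such a vector in their proof without listing it as a hypothesis. Section~\ref{sec:iv} shows that the hypothesis cannot be dropped.

We now come to the main theorem.

\begin{theorem}\label{thm:bvm}
Suppose that $\bq\in\cF^\circ$ and that $g$ is differentiable at $\bq$, with gradient $\ba$. If $n\to\infty$ and $n_c/n\to\lambda_c\in(0,1)$, then
\begin{enumerate}
\item $\sqrt n\,\{g(\hq)-g(\bq)\}\toD N(0,\sigma^2(\ba))$;
\item $\sqrt n\,\{G^*-g(\hq)\}\toD N(0,\sigma^2(\ba))$ in probability.
\end{enumerate}
\end{theorem}

The same proof covers estimands that involve $\rho$.

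\begin{theorem}\label{thm:bvmrho}
In the setting of Section~\ref{sec:rho}, suppose that $\bq\in\cF^\circ$ and that $g$ is differentiable at $(\rho,\bq)$, with gradient $(a_\rho,\ba)$. Put
\[
 \bar\sigma^2=\rho(1-\rho)a_\rho^2+\frac{w_0(\ba)}{1-\rho}+\frac{w_1(\ba)}{\rho}.
\]
If $n\to\infty$, then
\begin{enumerate}
\item $\sqrt n\,\{g(n_1/n,\hq)-g(\rho,\bq)\}\toD N(0,\bar\sigma^2)$;
\item $\sqrt n\,\{\bar G^*-g(n_1/n,\hq)\}\toD N(0,\bar\sigma^2)$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
These statements contain Theorems~3.2 and~3.3 of \citet{Cui2025}, where $g$ is assumed continuously differentiable on a neighborhood of the true parameter. The limiting variance may be zero. When $\sigma(\ba)>0$, part~2 of Theorem~\ref{thm:bvm} shows that the fiducial $\alpha$-quantile of $G^*$ is $g(\hq)+n^{-1/2}\{\sigma(\ba)\Phi^{-1}(\alpha)+o_P(1)\}$, where $\Phi$ is the standard normal distribution function. By part~1, this quantile exceeds $g(\bq)$ with probability tending to $\alpha$. Fiducial intervals for the bound thus attain their nominal level in the limit, and likewise under Theorem~\ref{thm:bvmrho}.
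\end{remark}

\section{Example: IV models}\label{sec:iv}

For a valid binary instrument, $\bp$ is the joint law of the potential treatments and outcomes $(D_0,D_1,Y_0,Y_1)$, and $q_{cdy}=P(D_c=d,Y_d=y)$. The sharp lower bound on $E(Y_1-Y_0)$ is a maximum of finitely many affine functions of $\bq$ \citep{Balke1997}. Theorem~\ref{thm:bvm} applies at every $\bq\in\cF^\circ$ where exactly one of them attains the maximum. Empty cells, such as those caused by one-sided noncompliance, need no separate treatment.

Empty cells do matter in part~3 of Theorem~\ref{thm:accept}. Take $q_{000}=q_{100}=1$, which arises when all four potential variables are zero. Every $\bs\in\cF$ satisfies $s_{000}+s_{101}\le1$, since the two terms are probabilities of disjoint events. Moving a little mass from $q_{100}$ to $q_{101}$ violates this inequality, so $\bq\in\partial\cF$. However, the other six counts are always zero, and so are the corresponding coordinates of $\bV^*$. Hence $\bq\in\cS$ and $P^*(\cA)=1$ at every sample size, and the conclusion of part~3 fails at this boundary point.

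\section{Discussion}\label{sec:discuss}

The fiducial and sampling distributions agree because the same uniform sample can be read in two ways. Its positions at given ranks produce the fiducial draw, and its ranks at given positions produce a data set. These two readings are inverse to each other, so their errors are equal and opposite to first order. The mean and variance of a uniform order statistic suffice to make this precise, and normality enters only through the central limit theorem for the data.

The argument applies without change to any fixed numbers of groups and cells. It does not give convergence in total variation. Nor does it justify the intervals where a bound has a kink: the coupling \eqref{eq:couple} still holds there, but $g$ has no linear approximation.

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}
\textbf{\Large Supplementary Material}
\end{center}

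\section{Proof of Lemma~\ref{lm:couple}}\label{app:lemma}

Recall that $m$ independent uniform points cut $[0,1]$ into spacings with the Dirichlet$(1,\ldots,1)$ law, and that adding coordinates of a Dirichlet vector adds their parameters. In particular, the $r$th point is Beta$(r,m+1-r)$, with mean $r/(m+1)$ and variance at most $r/(m+1)^2$. These moment statements also hold for the far endpoint, counted as point $m+1$.

\begin{proof}
Take $n$ independent uniform points on $[0,1]$, independent of $\bN$, with order statistics $U_{(1)}<\cdots<U_{(n)}$, and set $U_{(0)}=0$. For $j=0,\ldots,l$, let
\[
 t_j=q_1+\cdots+q_j,\qquad K_j=N_1+\cdots+N_j,\qquad M_j=\#\{i\ge1:U_{(i)}\le t_j\}.
\]
Define $V_0^*=1-U_{(n)}$ and, for $j\ge1$,
\[
 V_j^*=U_{(K_j)}-U_{(K_{j-1})},\qquad N_j'=M_j-M_{j-1}.
\]
Given $\bN$, the variable $V_j^*$ is a sum of $N_j$ spacings and $V_0^*$ is the one left over, so their joint law is Dirichlet$(1,\bN)$. The vector $\bN'$ is Multinomial$(n,\bq)$. It is independent of $\bN$ because it depends only on the uniform points.

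Fix $j$ and drop the subscript. We claim that
\begin{equation}\label{eq:bahadur}
 U_{(K)}-t=\frac{K-M}{n}+O_P(n^{-3/4}).
\end{equation}
For $t=0$ we have $K=M=0$, so assume $t>0$. The point $U_{(K)}$ lies in the interval $J=(t,1]$ if $K>M$, and in $J=[0,t]$ if $K\le M$. Counting away from $t$, it is the $r$th point of $J$, where $r=K-M$ in the first case and $r=M-K+1$ in the second. Let $J$ have length $b$ and contain $m$ sample points, and put $\delta=b/(m+1)$.

Given $(K,M)$, these $m$ points form a uniform sample on $J$. Hence $|U_{(K)}-t|$ has conditional mean $r\delta$ and conditional variance at most $r\delta^2$, and Chebyshev's inequality gives
\[
 P\big\{\,\big||U_{(K)}-t|-r\delta\big|>x\sqrt r\,\delta\,\big\}\le x^{-2},\qquad x>0.
\]
Since $K$ and $M$ are both Binomial$(n,t)$, we have $r=O_P(n^{1/2})$ and $m=nb+O_P(n^{1/2})$. The length $b$ takes at most two values, both positive, so $n\delta=1+O_P(n^{-1/2})$. Therefore $r\delta=|K-M|/n+O_P(n^{-1})$ and $\sqrt r\,\delta=O_P(n^{-3/4})$. Restoring the common sign of $U_{(K)}-t$ and $K-M$ proves \eqref{eq:bahadur}.

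Subtracting consecutive instances of \eqref{eq:bahadur} gives $V_j^*-q_j=(N_j-N_j')/n+O_P(n^{-3/4})$, and the instance $j=l$ gives $V_0^*=O_P(n^{-3/4})$. For every $\bs\in\cS$, the differences $s_j-V_j^*$ are nonnegative and add up to $V_0^*$. This proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:accept}}

\begin{proof}
By Lemma~\ref{lm:couple} in each group, $\sup_{\bs\in\cS}\|\bs-\bq\|\toP0$. Thus $P(\cA)$ tends to one in part~1 and to zero in part~2. Since $P(\cA)=E\{P^*(\cA)\}$, Markov's inequality gives both claims.

For part~3, scale $\ba$ so that $\sigma^2(\ba)=1$, and fix $\epsilon>0$. On $\cA$, some $\bs\in\cS$ has $\ba^\top(\bs-\bq)\le0$, so \eqref{eq:couple} gives $Z_n-Z_n'\le o_P(1)$. By Markov's inequality again,
\[
 P^*(\cA)\le P^*(Z_n'\ge Z_n-\epsilon)+o_P(1).
\]
Let $z=\Phi^{-1}(1-u)$. For data with $Z_n\ge z+2\epsilon$, the first term on the right is at most $P(Z_n'\ge z+\epsilon)$, whose limit is less than $u$. Hence $\liminf P\{P^*(\cA)\le u\}\ge1-\Phi(z+2\epsilon)$. Now let $\epsilon\downarrow0$.
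\end{proof}

\section{Proofs of Theorems~\ref{thm:bvm} and~\ref{thm:bvmrho}}\label{app:bvm}

\begin{proof}[Proof of Theorem~\ref{thm:bvm}]
The assertions depend only on the joint law of the data and the proposal, so we may use the coupling \eqref{eq:couple}. It places all of $\cS\cup\{\hq\}$ within distance $O_P(n^{-1/2})$ of $\bq$. With probability tending to one, this set is therefore contained in $\cF$; in that case the proposal is accepted and $G^*=\inf_{\cS}g$ by \eqref{eq:G}. Moreover, by the definition of the gradient,
\[
 g(\bs)-g(\bq)=\ba^\top(\bs-\bq)+o_P(n^{-1/2})\quad\text{uniformly in }\bs\in\cS\cup\{\hq\}.
\]
First take $\bs=\hq$. Then substitute \eqref{eq:couple} and take the infimum over $\cS$. This yields
\[
 \sqrt n\,\{g(\hq)-g(\bq)\}=Z_n+o_P(1),\qquad
 \sqrt n\,\{G^*-g(\bq)\}=Z_n-Z_n'+o_P(1).
\]
The first relation proves part~1, and subtracting it from the second gives
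\[
 X_n^*:=\sqrt n\,\{G^*-g(\hq)\}=-Z_n'+o_P(1).
\]

Fix $\epsilon\in(0,1)$. The event $\cA\cap\{|X_n^*+Z_n'|<\epsilon\}$ has probability tending to one. By Markov's inequality, its $P^*$-probability is at least $1-\epsilon$ on a set of data whose probability tends to one. As $Z_n'$ is independent of the data, on that set we have, for all Borel $H$,
\[
 P(-Z_n'\in H)=P^*(-Z_n'\in H)\le P^*(X_n^*\in H^\epsilon,\ \cA)+\epsilon\le P^*(X_n^*\in H^\epsilon\mid\cA)+\epsilon.
\]
So the fiducial law of $X_n^*$ is within L\'evy-Prokhorov distance $\epsilon$ of the law of $-Z_n'$, which converges to $N(0,\sigma^2(\ba))$. This proves part~2.
\end{proof}

The first inequality in the last display shows that part~2 also holds if rejected proposals are kept and given arbitrary values.

\begin{proof}[Proof of Theorem~\ref{thm:bvmrho}]
For $\bs=(\bs_0,\bs_1)\in\Delta^7$, put $s_{c+}=\sum_{d,y}s_{cdy}$. The map $\psi^{-1}(\bs)=(s_{1+},\bs_0/s_{0+},\bs_1/s_{1+})$ is smooth near $\bar\bq=\psi(\rho,\bq)$. Hence $\bar\cF$ contains a neighborhood of $\bar\bq$ in $\Delta^7$. By the chain rule, $h=g\circ\psi^{-1}$ is differentiable at $\bar\bq$, with gradient
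\[
 \bar a_{cdy}=c\,a_\rho+\frac{a_{cdy}-\ba_c^\top\bq_c}{\rho_c},\qquad \rho_0=1-\rho,\quad\rho_1=\rho.
\]
Also $h(\bN/n)=g(n_1/n,\hq)$. In view of \eqref{eq:Gbar}, the preceding proof applies to $h$, with a single group of eight cells. The limiting variance is now that of the random variable $\bar a_{CDY}$. Given $C=c$, this variable has mean $c\,a_\rho$ and variance $w_c(\ba)/\rho_c^2$, with $w_c$ as in \eqref{eq:var}. Its total variance is therefore $\rho(1-\rho)a_\rho^2+\sum_c w_c(\ba)/\rho_c=\bar\sigma^2$.
\end{proof}

\end{document}
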